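# Iteration complexity of inertial-relaxed CGPMs on a fixed monotone equation in finitely many variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies how slow the inertial-relaxed hybrid conjugate gradient projection (IRHCGP) method of Li, Wang and Wu can be on one fixed equation in $\mathbb R^n$, $n\ge2$. The results cover all search directions that satisfy the sufficient descent and trust region conditions. They are governed by an explicit exponent $\gamma_n<2$, which equals $4/3$ for $n\le7$ and satisfies $2-\gamma_n\sim4(\ln n)/n$. Suppose that the mapping is monotone and locally Lipschitz, and that solutions exist and lie in the interior of the feasible set. Then there are arbitrarily small tolerances $\varepsilon$ that are reached within $\varepsilon^{-\gamma_n-o(1)}$ iterations from all initial points of a given ball. Hence, the usual bound $O(\varepsilon^{-2})$ cannot be tight at all tolerances. Conversely, for odd $n\ge3$ and $\gamma<\gamma_n$, we construct one Lipschitz monotone equation on which every small tolerance costs at least $\varepsilon^{-\gamma}$ iterations from a suitable initial point. The same exponent governs the iteration of firmly nonexpansive mappings.

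**Keywords:** monotone equations; conjugate gradient projection method; inertial-relaxed technique; iteration complexity; lower bound

**Mathematics Subject Classification:** 47H05, 47H09, 65K05, 90C60

## 1. Introduction

### 1.1. Background and problem

Conjugate gradient projection methods (CGPMs) need neither derivatives nor matrix storage, and are therefore widely used in signal recovery and image restoration. They address the problem

$$F(x)=0,\quad x\in C,\tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone, $C$ is closed and convex, and the solution set $C_*$ is nonempty. Li, Wang and Wu [1] proved that their IRHCGP method converges on every such problem. They also remarked that the trust region property of its direction secures an acceptable convergence rate, but did not quantify that rate.

For Lipschitz mappings, standard arguments show that $O(\varepsilon^{-2})$ iterations produce a residual of at most $\varepsilon$. In a computation, however, the equation is given first and the tolerance is decreased afterwards. We therefore ask for which $\gamma$ a *single* equation in $n$ variables can require $\varepsilon^{-\gamma}$ iterations for *every* small $\varepsilon$.

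### 1.2. Related works

The projection framework is due to Solodov and Svaiter [2], and the summability rule for inertial steps to Alvarez and Attouch [3]. Ou and Li [4] unified the convergence analysis of derivative-free projection methods, and Yin et al. [5] studied an inertial-relaxed family. Complexity bounds for related methods were obtained by Liu et al. [6] and Kimiaei et al. [7]. Alves and Marcavillaca [8] proved a pointwise rate $O(k^{-1/2})$ for an inertial under-relaxed hybrid proximal extragradient method. For the proximal point method, this rate goes back to Brézis and Lions [9], and Davis and Yin [10] proved $o(k^{-1/2})$ for averaged iterations.

The matching lower bounds known to us are of two kinds. In the first, the equation depends on the number of iterations, as in Gu and Yang [11] and Golowich et al. [12]. In the second, the problem is fixed but the dimension is infinite. In particular, for each $\sigma>1/2$, Davis and Yin [10] used a direct sum of planar rotations to keep the residual above $(k+1)^{-\sigma}$ at every iteration. Further rates are available under Hölder regularity [13], and anchored methods need only $O(\varepsilon^{-1}\ln(1/\varepsilon))$ evaluations [14]. We know of no earlier result that determines the effect of the dimension for a fixed mapping without such regularity.

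Our answer is expressed by the number

$$\gamma_n=\max_{\mu\ge1}\frac{2(1+\mu^{m-1})}{2+\mu^m},\qquad m=\lfloor n/2\rfloor,\quad n\ge2.\tag{1.2}$$

The following statements hold for the IRHCGP method and for every other instance of Algorithm 1 below.

- Let $F$ be locally Lipschitz, $C_*\subset\operatorname{int}C$ and $\gamma>\gamma_n$. Then there are arbitrarily small $\varepsilon$ for which $\varepsilon^{-\gamma}$ iterations suffice from all points of a given ball (Theorem 2).
- Let $n\ge3$ and $\gamma<\gamma_{n-1}$. Then one unconstrained Lipschitz monotone equation requires $\varepsilon^{-\gamma}$ iterations for every small $\varepsilon$, from an initial point in the unit ball that depends on $\varepsilon$ (Theorem 3).

Since $\gamma_{n-1}=\gamma_n$ for odd $n\ge3$ and for $n=4,6$, the exponent is exact in these dimensions. In particular, no conjugate parameter that preserves the two direction conditions can improve it.

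Section 2 describes the methods. Section 3 proves the upper bound. Section 4 gives the lower bound, together with two examples showing that the restrictions on the tolerances and on the position of the solutions are needed. Section 5 treats proximal and splitting iterations, and Section 6 concludes.

## 2. Motivation and method description

Fix $t\in[0,1)$, $\kappa\in(0,2)$, $\tau,r\in(0,1)$, $0<\phi_1<\phi_2$ and $0<a_1\le a_2$. We allow any inertial step-lengths with

$$0\le t_k\le t,\qquad t_k\|x_k-x_{k-1}\|^2\le k^{-2}\quad(k\ge1),\tag{2.1}$$

and any directions that satisfy the sufficient descent and trust region conditions

$$F(y_k)^Td_k\le-a_1\|F(y_k)\|^2,\qquad\|d_k\|\le a_2\|F(y_k)\|.\tag{2.2}$$

The step-length $\alpha_k$ is the largest $\alpha\in\{1,r,r^2,\dots\}$ such that

$$-F(y_k+\alpha d_k)^Td_k\ge\tau\alpha\max\{\phi_1,\min\{\phi_2,\|F(y_k+\alpha d_k)\|^2\}\}\|d_k\|^2.\tag{2.3}$$

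It exists by continuity and (2.2). We write $T_C$ for the projection onto $C$.

**Algorithm 1**

**Step 0.** Choose $\varepsilon>0$ and $x_0=x_{-1}\in\mathbb R^n$. Set $k=0$.

**Step 1.** Stop if $\|F(x_k)\|\le\varepsilon$. Choose $t_k$ by (2.1) and set $y_k=x_k+t_k(x_k-x_{k-1})$.

**Step 2.** Stop if $\|F(y_k)\|\le\varepsilon$. Choose $d_k$ by (2.2).

**Step 3.** Find $\alpha_k$ by (2.3). Set $z_k=y_k+\alpha_kd_k$ and $g_k=F(z_k)$.

**Step 4.** Stop if $\|g_k\|\le\varepsilon$. Set
$$\lambda_k=\kappa\,g_k^T(y_k-z_k)/\|g_k\|^2,\qquad x_{k+1}=T_C[y_k-\lambda_kg_k].$$

**Step 5.** Increase $k$ by one and go to Step 1.

A *run* is any execution of Algorithm 1, and an iteration is *completed* if it reaches Step 5. The IRHCGP method takes the largest $t_k$ allowed by (2.1), $d_0=-F_0$ and $d_k=-F_k+\beta_kd_{k-1}$, where $F_k=F(y_k)$, $\eta>1$ and

$$\beta_k=\frac{\|F_k\|^2-\theta_k(F_k^Td_{k-1})^2/\|d_{k-1}\|^2}{\max\{\eta\|F_k\|\|d_{k-1}\|,\ d_{k-1}^T(F_k-F_{k-1}),\ \|F_{k-1}\|^2\}},\qquad\theta_k=\frac{|F_k^TF_{k-1}|}{\|F_k\|\|F_{k-1}\|}.$$

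Since $0\le\beta_k\|d_{k-1}\|\le\|F_k\|/\eta$, condition (2.2) holds with $a_1=1-1/\eta$ and $a_2=1+1/\eta$.

The exponent (1.2) enters both proofs through the equivalence

$$\sigma\mu^{m-1}-\frac{\mu^m}2\ge1-\sigma\iff\sigma\ge\frac{2+\mu^m}{2(1+\mu^{m-1})},\tag{2.4}$$

which also holds with strict inequalities.

**Remark 1.** The derivative of the quotient in (1.2) has the sign of $2(m-1)-m\mu-\mu^m$. Thus, $\gamma_n=4/3$ for $m\le3$. For $m\ge4$, we have $\gamma_n=2(m-1)/(m\mu)$, where $\mu>1$ solves $\mu^m+m\mu=2(m-1)$. For example,
$$\gamma_9\approx1.346,\quad\gamma_{11}\approx1.371,\quad\gamma_{21}\approx1.504,\quad\gamma_{101}\approx1.817.$$
As $m\to\infty$, we have $\mu^m\sim m$, and so $2-\gamma_n\sim4(\ln n)/n$.

**Remark 2.** The following picture motivates (2.4), but is not used as a proof. Bounded iterates with residual $k^{-\sigma}$, $\sigma<1$, must circulate. A rotation with angular speed $\omega$ is damped after about $\omega^{-2}$ iterations, so ever slower rotations are needed. If the $j$th rotation serves from iteration $K_{j-1}$ to iteration $K_j$, its initial radius is about $K_{j-1}^{-\sigma}K_j^{1/2}$. Monotonicity limits later rotations in the same plane to a radius of about $K_j^{\sigma-1}$. Using $m$ orthogonal planes in turn, with $\ln K_j=\mu^j$, leads to (2.4).

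## 3. Upper bound

In this section, we first compare Algorithm 1 with the proximal point iteration and then analyze that iteration geometrically.

**Assumption A.** The mapping $F$ is monotone and locally Lipschitz on $\mathbb R^n$, $n\ge2$, and $\emptyset\ne C_*\subset\operatorname{int}C$.

Fix $x_*\in C_*$ and $R>0$, and consider runs with $\|x_0-x_*\|\le R$. Let $N(\varepsilon)$ be the supremum of their numbers of completed iterations. The letter $c$ denotes positive constants that may change from line to line. All constants, and all $O(\cdot)$ and $o(\cdot)$ terms, are uniform over the runs, tolerances and orbits under consideration.

The first lemma is a uniform version of the standard estimates in [1, 3].

**Lemma 1.** *Under Assumption A, there are a closed ball $B$ centered at $x_*$ and an index $k_0$ such that the completed iterations of every run satisfy:*

*(i) $x_k,y_k,z_k\in B$, $\lambda_k\ge c$ and $\lambda_k\|g_k\|\ge c\|y_k-z_k\|$;*

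*(ii) $\sum_k\|F(y_k)\|^2=O(1)$, so that $N(\varepsilon)=O(\varepsilon^{-2})$;*

*(iii) $x_{k+1}=y_k-\lambda_kg_k$ for $k\ge k_0$.*

*Proof.* Let $\bar x\in C_*$ and $\chi_k=\|x_k-\bar x\|^2$. Monotonicity gives $g_k^T(y_k-\bar x)\ge\lambda_k\|g_k\|^2/\kappa$, and hence

$$\chi_{k+1}\le\|y_k-\lambda_kg_k-\bar x\|^2\le\|y_k-\bar x\|^2-(2/\kappa-1)\lambda_k^2\|g_k\|^2.\tag{3.1}$$

In particular, $\chi_1\le\chi_0$. Expanding $\|y_k-\bar x\|^2$ and using (2.1), we obtain for $k\ge1$

$$\chi_{k+1}-\chi_k+(2/\kappa-1)\lambda_k^2\|g_k\|^2\le t[\chi_k-\chi_{k-1}]_++2k^{-2}.\tag{3.2}$$

Summing positive parts gives $\sum_{k\ge l}[\chi_{k+1}-\chi_k]_+\le(t\chi_l+4/l)/(1-t)$. Therefore,

$$\chi_k\le\frac{\chi_l+4/l}{1-t}\qquad(k\ge l\ge1).\tag{3.3}$$

With $\bar x=x_*$, summation of (3.2) also gives $\sum_k\lambda_k^2\|g_k\|^2=O(1)$. By (2.1), we have $\|y_k-x_k\|\le1/k$. Thus, all iterates and all trial points lie in one ball $B$. Let $L$ be a Lipschitz constant of $F$ on $B$.

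If $\alpha_k<1$, the rejection of $\alpha_k/r$ yields
$$a_1\|F(y_k)\|^2\le(L+\tau\phi_2)(\alpha_k/r)\|d_k\|^2.$$
Hence, $\alpha_k\ge c$ in all cases. Since $\|d_k\|\ge a_1\|F(y_k)\|$, both $\|F(y_k)\|$ and $\|g_k\|$ are $O(\|y_k-z_k\|)$. Moreover, (2.3) gives $\lambda_k\|g_k\|^2\ge\kappa\tau\phi_1\|y_k-z_k\|^2$. These estimates prove (i) and (ii).

If a run completes $2l$ iterations, then (ii) provides $k\in[l,2l)$ with $\|F(x_k)\|=O(l^{-1/2})$. Since $x_k\in C\cap B$, compactness shows that $x_k$ is within $o(1)$ of some $\bar x\in C_*\cap B$ as $l\to\infty$. By (3.3) and (3.1), so are all later points $y_i-\lambda_ig_i$. The compact set $C_*\cap B$ has a neighborhood contained in $C$, which proves (iii). □

The step-lengths $\lambda_k$ vary and may be large, so we pass through the flow $\dot w=-F(w)$. Such comparisons are classical for proximal steps [15]. We recall that this flow exists for all positive times and is nonexpansive, and that $\|F(w(s))\|$ is nonincreasing in $s$.

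**Lemma 2.** *Let $F$ be monotone and locally Lipschitz, $g=F(z)$ and $\lambda>0$. Suppose that $g^T(y-z)=\lambda\|g\|^2/\kappa$ and $\|y-z\|\le c_0\lambda\|g\|$. If $w$ is a flow line with $\|F(w(0))\|\le v$, then*

$$\|y-\lambda g-w(\lambda)\|^2\le\|y-w(0)\|^2-\lambda^2(c_1\|g\|^2-c_2v^2),$$

*where $c_1,c_2>0$ depend only on $\kappa$ and $c_0$.*

*Proof.* Put $U(s)=g-F(w(s))$. Then $\|U(s)\|\le\|g\|+v$ and
$$y-\lambda g-w(\lambda)=y-w(0)-\int_0^\lambda U(s)\,ds.$$
Write $y-w(0)=(y-z)+(z-w(s))+(w(s)-w(0))$. By monotonicity,
$$U(s)^T(y-w(0))\ge\lambda\|g\|^2/\kappa-c_0\lambda v\|g\|-(\|g\|+v)sv.$$
The squared distance in question is consequently at most
$$\|y-w(0)\|^2-\lambda^2\left[(2/\kappa-1)\|g\|^2-(2c_0+3)v\|g\|-2v^2\right].$$
Young's inequality finishes the proof. □

We can now turn a long run into a slow proximal orbit. The rule (2.1) is used at this point: it makes the accumulated inertial displacement negligible when $\sigma<3/4$. This range is sufficient because $\gamma_n\ge4/3$.

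**Lemma 3.** *Let Assumption A hold, $0<\sigma<3/4$ and $J=(I+F)^{-1}$. Let $K$ be a large integer and $K'=\lfloor K/\ln^4K\rfloor$. If a run with $\varepsilon=K^{-\sigma}$ completes more than $3K$ iterations, then*
$$\|J^{K'+1}\xi-J^{K'}\xi\|\ge c\varepsilon\quad\text{for some }\xi\in B.$$

*Proof.* For $K\le k<3K$, Lemma 1 gives $\|x_{k+1}-x_k\|\ge\lambda_k\|g_k\|-1/k\ge c\varepsilon$. Hence, by (2.1),
$$\|y_{k+1}-x_{k+1}\|\le\iota,\qquad\text{where }\iota=O(K^{\sigma-2}).$$

Let $S=\{x:\|F(x)\|\le c_3\varepsilon\}$, where $c_3>0$ satisfies $c_2c_3^2=c_1/2$. This set is closed, contains $x_*$ and is invariant under the flow. Applying Lemma 2 to the flow line from a point of $S$ nearest to $y_k$, we get
$$\operatorname{dist}(x_{k+1},S)^2\le\operatorname{dist}(y_k,S)^2-c\lambda_k^2\|g_k\|^2.$$
Set $\Psi_k=\operatorname{dist}(y_k,S)+(3K-k)\iota$. Since $\Psi_{k+1}\le\operatorname{dist}(x_{k+1},S)+(3K-k)\iota$, it follows that

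$$\Psi_{k+1}^2\le\Psi_k^2-c\lambda_k^2\|g_k\|^2\qquad(K\le k<3K).\tag{3.4}$$

Thus, $cK^{1/2-\sigma}\le\Psi_k=O(1)$ on $[K,2K]$. Because $\sigma<3/4$, we also have $K\iota=o(\Psi_k)$ there.

The total decrease of $\ln\Psi_k$ on $[K,2K]$ is $O(\ln K)$. On some subinterval of length $\lfloor K/\ln^2K\rfloor$, the decrease is therefore $o(1)$. Scan this subinterval from left to right, and begin a new piece whenever $\|g_i\|$ falls below half of its value at the start of the current piece. Since $\varepsilon<\|g_i\|=O(1)$, there are $O(\ln K)$ pieces. We obtain indices $k<l$ in $[K,2K]$ with
$$l-k\ge cK/\ln^3K,\qquad\Psi_l=(1-o(1))\Psi_k,\qquad\|g_i\|\ge f/2\quad(k\le i<l),$$
where $f=\|g_k\|$. By (3.4),

$$f^2\sum_{i=k}^{l-1}\lambda_i^2=o(\Psi_k^2).\tag{3.5}$$

Let $w$ be the flow line from $z_k$. Put $s_i=\sum_{j=k}^{i-1}\lambda_j$ and $E_i=\|y_i-w(s_i)\|$. Then $E_k=O(\lambda_kf)$, and Lemma 2 gives $E_{i+1}\le(E_i^2+c_2\lambda_i^2f^2)^{1/2}+\iota$. By induction and (3.5),
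$$E_l\le\Big(E_k^2+c_2f^2\sum_{i=k}^{l-1}\lambda_i^2\Big)^{1/2}+K\iota=o(\Psi_k).$$
The function $\operatorname{dist}(w(s),S)$ is nonincreasing, so it is at least $(1-o(1))\Psi_k$ for all $s\le s_l$.

For large $K$, both $s_l$ and $\sum_{i=k}^{l-1}\lambda_i^2$ exceed $K'+1$. A step $z=Jy$ satisfies the hypotheses of Lemma 2 with $\lambda=\kappa=c_0=1$. Therefore,
$$\|J^{K'+1}z_k-w(K'+1)\|^2=O((K'+1)f^2)=o(\Psi_k^2),$$
and so $J^{K'+1}z_k\notin S$. Since $F(J^{K'+1}z_k)=J^{K'}z_k-J^{K'+1}z_k$, the point $\xi=z_k$ has the required property. □

In the next two lemmas, $J:\mathbb R^n\to\mathbb R^n$ is any *firmly nonexpansive* mapping, that is,
$$\|Jx-Jy\|^2+\|(x-Jx)-(y-Jy)\|^2\le\|x-y\|^2.$$
Let $n\ge2$, and let $B$ be a closed ball centered at a fixed point of $J$. Orbits that start in $B$ remain in $B$. Fix $0<\sigma<\sigma_1<1$ and put $\delta=1-\sigma/\sigma_1$. We call an integer $K$ *slow* if $\|J^{K+1}\xi-J^K\xi\|\ge K^{-\sigma}$ for some $\xi\in B$.

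The following lemma finds a time scale $h$ and a length scale $\rho$ at which a slow orbit turns in at least two dimensions. It is a rough analogue of the classical description of curves with shift-invariant distances as helices [16].

**Lemma 4.** *Let $K$ be large and slow, and put $H=\lfloor K/\ln^3K\rfloor$. There are an orbit $\xi_i=J^i\xi_0$ in $B$, an integer $h$ and a number $\rho>0$ such that, with*
$$u_i=\frac{\xi_{i+h}-\xi_i}\rho,\qquad b_i=u_{i+h}-u_i,\qquad\Sigma=\frac1H\sum_{i=0}^{H-1}b_ib_i^T,$$
*the following statements hold:*

*(i) $K^{1/2-o(1)}\le h=O(K^{\sigma_1})$ and $\rho\ge chK^{-\sigma_1}$;*

*(ii) $\|u_i\|\le1$ and $\|u_{i+q}-u_i\|=O((q/h)^{1-\delta})$ for all $i\ge0$ and $q\ge1$;*

*(iii) the two largest eigenvalues of $\Sigma$ are at least $c$.*

*Proof.* Take an orbit that makes $K$ slow. The quantities $D_q(i)=\|\xi_{i+q}-\xi_i\|$ are bounded and nonincreasing in $i$. Consider the sum of $\ln\max\{D_q(i),1/K\}$ over the powers of two $q\le K$. Its total decrease is $O(\ln^2K)$, so it decreases by $o(1)$ on some interval of length $2H$ in $[0,K]$. Shift the indices so that this interval is $[0,2H]$. Then $f:=D_1(0)\ge K^{-\sigma}$, and

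$$D_q(2H)\ge(1-o(1))D_q(0)\tag{3.6}$$

for every power of two $q\le K$ with $D_q(0)\ge K^{-\sigma}$.

Put $\Delta_i=\xi_{i+1}-\xi_i$. Firm nonexpansiveness and (3.6) give
$$\sum_{i<2H}\|\Delta_{i+1}-\Delta_i\|^2\le D_1(0)^2-D_1(2H)^2=o(f^2).$$
Let $q_0$ be the power of two in $(\sqrt H/2,\sqrt H]$. The interval $[0,2H)$ contains $q_0$ disjoint blocks of $q_0$ indices. By the Cauchy–Schwarz inequality, $\sum\|\Delta_{i+1}-\Delta_i\|=o(f)$ on one of them. All increments in that block are within $o(f)$ of a vector of norm $(1-o(1))f$. Hence, $D_{q_0}(0)\ge q_0f/2$.

Choose $h$ to maximize $D_q(0)/q^{1-\delta}$ over all powers of two, and set $\rho=D_h(0)\le hf$. Comparison with $q=q_0$ gives $h\ge2^{-1/\delta}q_0$. Comparison with $q=1$ gives $\rho\ge K^{-\sigma}h^{1-\delta}$. As $\rho=O(1)$, we obtain $h=O(K^{\sigma_1})$, and then $\rho\ge chK^{-\sigma-\delta\sigma_1}=chK^{-\sigma_1}$. This proves (i).

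Expanding an arbitrary $q$ in binary and using the maximality of $h$, we find $D_q(i)=O(\rho(q/h)^{1-\delta})$. Together with $D_h(i)\le\rho$, this proves (ii).

For (iii), note that $h=o(H)$. For $0\le i\le H$, the parallelogram law, (3.6) and the maximality of $h$ give
$$\rho^2\|b_i\|^2=2D_h(i+h)^2+2D_h(i)^2-D_{2h}(i)^2\ge(4-4^{1-\delta}-o(1))\rho^2.$$
Thus, $\|b_i\|\ge3c_4$ for a constant $c_4>0$.

Fix a unit vector $e$ and an integer $M>2/c_4$. We have
$$\Big\|\sum_{l=0}^{M-1}b_{i+lh}\Big\|=\|u_{i+Mh}-u_i\|\le2.$$
On a block of $Mh$ consecutive indices in $[0,H)$, the numbers $e^Tb_i$ therefore cannot all exceed $c_4$, and cannot all be below $-c_4$. Consecutive values differ by $o(1)$, so $|e^Tb_i|\le c_4$ at some index of the block. At that index, the component of $b_i$ orthogonal to $e$ has norm at least $2c_4$. By (ii), its norm is at least $c_4$ at $ch$ or more indices of the block.

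Summing over disjoint blocks yields $\operatorname{tr}\Sigma-e^T\Sigma e\ge c$. Taking $e$ to be a leading eigenvector proves (iii). □

Turning motions with very different time scales must be nearly orthogonal, unless the slower one has a small radius.

**Lemma 5.** *Let $K\le K'$ be large and slow, and mark by primes the objects that Lemma 4 gives for $K'$. Then*
$$\operatorname{tr}(\Sigma\Sigma')=O\Big((h/h')^{1-\delta}+\frac{K^{\sigma_1-1}\ln^3K}{\rho'}\Big).$$

*Proof.* By nonexpansiveness,
$$E(i,j):=\|\xi_i-\xi'_j\|^2-\|\xi_{i+h}-\xi'_{j+h}\|^2\ge0.$$
In the sum of $E$ over any $H\times H'$ rectangle of nonnegative indices, at most $h(H+H')$ of the squared distances with a plus sign remain uncancelled. The mean of $E$ over such a rectangle is thus $O(h/H)$. Polarization gives
$$2\rho\rho'(u_i^Tu'_j-u_{i+h}^Tu'_{j+h})=E(i+h,j)+E(i,j+h')-E(i+h,j+h')-E(i,j).$$
Furthermore,
$$b_i^Tu'_j=(u_{i+h}^Tu'_{j+h}-u_i^Tu'_j)-u_{i+h}^T(u'_{j+h}-u'_j).$$
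By Lemma 4(ii), the mean of $|b_i^Tu'_j|$ over any such rectangle is
$$O\big(h/(H\rho\rho')+(h/h')^{1-\delta}\big).$$
Since $b'_j=u'_{j+h'}-u'_j$, the same bound holds for the mean of $|b_i^Tb'_j|$. Finally, $\operatorname{tr}(\Sigma\Sigma')$ is the mean of $(b_i^Tb'_j)^2\le4|b_i^Tb'_j|$, and $h/\rho=O(K^{\sigma_1})$. □

The space $\mathbb R^n$ contains only $\lfloor n/2\rfloor$ mutually orthogonal planes. Counting how often they must be reused gives the central result of this section.

**Theorem 1.** *Let $n\ge2$, let $J:\mathbb R^n\to\mathbb R^n$ be firmly nonexpansive with a fixed point, and let $B$ be bounded. If $0<\sigma<1/\gamma_n$, then*
$$\sup_{\xi\in B}\|J^{K+1}\xi-J^K\xi\|\le K^{-\sigma}\quad\text{for infinitely many }K.$$

*Proof.* We may take $B$ to be a closed ball centered at a fixed point. Suppose that all large $K$ are slow. Fix $\sigma<\sigma_1<\sigma_2<1/\gamma_n$ and $m=\lfloor n/2\rfloor$. For large integers $\nu\ge\nu_0$, let $h_\nu,\rho_\nu,\Sigma_\nu$ be given by Lemma 4 for $K=2^{\nu^2}$. The argument has three parts.

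(i) We first select separated time scales. Put $\bar h_\nu=\max\{h_{\nu_0},\dots,h_\nu\}$, and call $\nu>\nu_0$ a *jump* if $h_\nu\ge\nu\bar h_{\nu-1}$. At any other index, $\bar h_\nu\le\nu\bar h_{\nu-1}$. Since $\log_2h_\nu\ge(1/2-o(1))\nu^2$ and $\log_2\nu!=o(\nu^2)$, there are infinitely many jumps $\nu_1<\nu_2<\cdots$. Set
$$l_j=\nu_j^2,\qquad p_j=\log_2(1/\rho_{\nu_j}).$$
No jump lies strictly between $\nu_j$ and $\nu_{j+1}$, so $h_{\nu_j}\ge h_{\nu_{j+1}-1}/\nu_{j+1}!$. Hence, $\log_2h_{\nu_j}\ge(1/2-o(1))l_{j+1}$. By Lemma 4(i), for all large $j$,

$$l_{j+1}\le2l_j,\qquad l_{j+1}+2p_j\le2\sigma_2l_j.\tag{3.7}$$

(ii) We next show that, for all large $i$,

$$\#\{j\ge i:\ p_j<(1-\sigma_2)l_i\}\le m-1.\tag{3.8}$$

Otherwise, take $m$ such jumps $\nu_j$ together with the index $\nu_i-1$. For any two of these $m+1$ indices $\nu<\nu'$, the larger one is a selected jump. Therefore, $h_\nu/h_{\nu'}\le1/\nu_i$ and $1/\rho_{\nu'}\le2^{(1-\sigma_2)l_i}$. Since $\nu\ge\nu_i-1$, Lemma 5 gives
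$$\operatorname{tr}(\Sigma_\nu\Sigma_{\nu'})=O\big(\nu_i^{\delta-1}+2^{(\sigma_1-\sigma_2+o(1))l_i}\big)=o(1).$$
By Lemma 4(iii), there are orthogonal projectors $P_\nu$ of rank two with $\Sigma_\nu\succeq cP_\nu$. Thus, $\operatorname{tr}(P_\nu P_{\nu'})=o(1)$. The sum $W$ of these $m+1$ projectors satisfies $\operatorname{tr}W=2m+2$ and $\operatorname{tr}W^2=2m+2+o(1)$. As $n\le2m+1$, this contradicts $(\operatorname{tr}W)^2\le n\operatorname{tr}W^2$ for large $i$.

(iii) We finally combine the two estimates. After discarding finitely many jumps, (3.7) and (3.8) hold for all $i,j\ge1$. By (3.8), there is $j_0$ such that $p_j\ge(1-\sigma_2)l_1$ for $j\ge j_0$. For these $j$, let $i(j)$ be the largest $i\le j$ with $p_j\ge(1-\sigma_2)l_i$. Define
$$\zeta_i=\ln\frac{l_{i+1}}{l_i}\in(0,\ln2],\qquad Z_j=\ln\frac{l_j}{l_{i(j)}}=\sum_{i=i(j)}^{j-1}\zeta_i.$$
Dividing (3.7) by $l_j$ gives

$$\exp(\zeta_j)+2(1-\sigma_2)\exp(-Z_j)\le2\sigma_2.\tag{3.9}$$

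If $\zeta_i$ occurs in $Z_j$, then $j\ge i+1$ and $p_j<(1-\sigma_2)l_{i+1}$. By (3.8), this happens for at most $m-1$ values of $j$. Consequently,
$$\sum_{j=j_0}^qZ_j\le(m-1)\sum_{i=1}^q\zeta_i.$$
Let $\bar\zeta\ge0$ be an accumulation point of $q^{-1}\sum_{i=1}^q\zeta_i$, and put $\mu=\exp(\bar\zeta)\ge1$. Averaging (3.9) over $j_0\le j\le q$, applying Jensen's inequality and passing to the limit, we obtain
$$\mu+2(1-\sigma_2)\mu^{1-m}\le2\sigma_2.$$
By (2.4), this implies $\sigma_2\ge1/\gamma_n$, a contradiction. □

Lemma 3 carries this result back to the projection methods.

**Theorem 2.** *Under Assumption A, for every $\gamma>\gamma_n$ there are arbitrarily small $\varepsilon>0$ with $N(\varepsilon)\le\varepsilon^{-\gamma}$.*

*Proof.* Suppose that $N(\varepsilon)>\varepsilon^{-\gamma}$ for all small $\varepsilon$. Choose $1/\gamma<\sigma<\sigma'<1/\gamma_n\le3/4$. For every large $K$, some run with $\varepsilon=K^{-\sigma}$ completes more than $3K$ iterations. By Lemma 3,
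$$\sup_{\xi\in B}\|J^{K'+1}\xi-J^{K'}\xi\|\ge cK^{-\sigma}>(K')^{-\sigma'},\qquad K'=\lfloor K/\ln^4K\rfloor.$$
Every large integer occurs as $K'$. By Minty's theorem [17], $J=(I+F)^{-1}$ is defined on $\mathbb R^n$ and firmly nonexpansive. It fixes $x_*$, so Theorem 1 is contradicted. □

**Remark 3.** If an equation satisfies Assumption A and its complexity follows a power law $N(\varepsilon)=\varepsilon^{-\gamma+o(1)}$, then $\gamma\le\gamma_n$. In two to seven variables, no such law has an exponent above $4/3$.

## 4. Lower bounds

In this section, we assemble hard equations from cells on which $F$ is a slow rotation combined with a weak drift.

Let $e$ be a unit vector, and let $P$ be the orthogonal projector onto a plane orthogonal to $e$. Let $Q$ be $P$ followed by a rotation through a right angle in that plane. Take an integer $\nu$ and numbers
$$0<\omega\le2^{-\nu/2},\qquad0<\rho\le1/2,\qquad f:=\omega\rho\ge2^{-\nu}.$$
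The associated *cell* is
$$A=\Big\{x:\ \|Px\|\le2\rho,\ \ \big|e^Tx-\tfrac1\nu\big|\le\tfrac1{8\nu^2},\ \ \|x-Px-(e^Tx)e\|\le\nu f\Big\},$$
and on it we prescribe

$$F(x)=Gx+2^{-\nu}e,\qquad G=\omega Q+\omega^2P.\tag{4.1}$$

Then $\omega\|Px\|\le\|F(x)\|\le5f$ on $A$.

When $C=\mathbb R^n$, every run of Algorithm 1 satisfies

$$\begin{gathered}y_k=x_k+t_k(x_k-x_{k-1}),\quad x_{k+1}=y_k-\lambda_kF(z_k),\quad0\le t_k\le t,\quad\lambda_k\ge0,\\ \|z_k-y_k\|\le a_2\|F(y_k)\|,\qquad\lambda_k\|F(z_k)\|\le2a_2\|F(y_k)\|.\end{gathered}\tag{4.2}$$

These properties alone keep the iterates in a cell for a long time.

**Lemma 6.** *Let $F$ satisfy (4.1) on $A$, with $\nu$ large in terms of $t$ and $a_2$. Let $x_0=x_{-1}=\rho u+e/\nu$, where $u=Pu$ is a unit vector. Then any sequences satisfying (4.2) have*
$$\min\{\|F(x_k)\|,\|F(y_k)\|,\|F(z_k)\|\}\ge f/4\qquad(0\le k\le2^\nu/\nu^3).$$

*Proof.* Let $V$ be the span of $e$ and the plane. We prove by induction that $x_k\in V$ and

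$$\frac\rho2\le\|Px_k\|\le\frac{3\rho}2,\qquad\Big|e^Tx_k-\frac1\nu\Big|\le\frac1{16\nu^2},\qquad\|x_k-x_{k-1}\|\le\frac{10a_2f}{1-t}.\tag{4.3}$$

This is clear for $k=0$. Suppose that it holds up to index $k$.

Since $f=o(\min\{\rho,\nu^{-2},\nu f\})$, every point $x$ within $O(f)$ of $x_k$ belongs to $A$ and has $\|Px\|\ge\rho/4$. This applies to $y_k$. It then applies to $z_k$, because $\|z_k-y_k\|\le5a_2f$. All three residuals are therefore at least $f/4$. Moreover, $\lambda_k\|F(z_k)\|\le10a_2f$ and $\lambda_k\le40a_2$. In particular, the last inequality of (4.3) holds at $k+1$.

Unrolling the inertial recursion gives
$$x_{k+1}-x_k=-\sum_{i=0}^k\lambda_{k,i}F(z_i),\qquad0\le\lambda_{k,i}\le40a_2t^{k-i}.$$
Hence, $x_{k+1}\in V$ and $|e^T(x_{k+1}-x_k)|=O(2^{-\nu})$. Since $\|z_i-x_k\|=O((k-i+1)f)$, we also have
$$(Px_k)^TF(z_i)=\omega^2\|Px_k\|^2+(Px_k)^TG(z_i-x_k)=O((k-i+1)f^2).$$
It follows that
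$$\big|\|Px_{k+1}\|^2-\|Px_k\|^2\big|=O(f^2)=O(2^{-\nu}\rho^2).$$
Over $2^\nu/\nu^3$ iterations, $e^Tx_k$ thus changes by $O(\nu^{-3})$ and $\|Px_k\|^2$ by $O(\nu^{-3}\rho^2)$. This proves the other two inequalities of (4.3). □

It remains to place infinitely many cells in one monotone mapping. We use Kirszbraun's theorem [18]: a nonexpansive mapping from a subset of $\mathbb R^n$ into $\mathbb R^n$ has a nonexpansive extension to $\mathbb R^n$.

**Theorem 3.** *Let $n\ge3$, $0<\gamma<\gamma_{n-1}$ and $C=\mathbb R^n$. There is a monotone, $2$-Lipschitz mapping $F:\mathbb R^n\to\mathbb R^n$ with $F(0)=0$ and the following property. For every choice of the parameters of Algorithm 1 and every sufficiently small $\varepsilon$, there is $x_0$ with $\|x_0\|\le1$ from which every run completes at least $\varepsilon^{-\gamma}$ iterations.*

*Proof.* In this proof, $m=\lfloor(n-1)/2\rfloor$. Choose $\sigma$ with $1/\gamma_{n-1}<\sigma<\min\{1,1/\gamma\}$, so that $\sigma>1/2$. By (2.4) and continuity, there are $\mu>1$ and $\delta>0$ with

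$$\sigma\mu^{m-1}-\mu^m/2=1-\sigma+\delta.\tag{4.4}$$

In particular, $\mu<2\sigma$.

Fix a unit vector $e$ and $m$ mutually orthogonal oriented planes in $e^\perp$, numbered modulo $m$. For each integer $\nu\ge\nu_0$, with $\nu_0$ large, define $j=j(\nu)$ by $\mu^{j-1}\le\nu<\mu^j$. Let $A_\nu$ be the cell for plane number $j$ with
$$\omega_\nu=2^{-\mu^j/2},\qquad f_\nu=2^{-\sigma\nu},\qquad\rho_\nu=f_\nu/\omega_\nu\le2^{-(\sigma-\mu/2)\nu}.$$
These data are admissible, and the cells are disjoint. Define $F$ by (4.1) on each cell, and set $F(0)=0$. We claim that, on this domain,

$$\|F(x)-F(x')\|^2\le2(F(x)-F(x'))^T(x-x').\tag{4.5}$$

Within one cell, this follows from $\|Gv\|^2=(\omega^2+\omega^4)\|Pv\|^2\le2v^TGv$.

Now let $x\in A_\nu$, and let either $x'=0$ or $x'\in A_{\nu'}$ with $\nu'>\nu$. The left side of (4.5) is at most $100f_\nu^2=o(2^{-\nu}\nu^{-2})$. Since $e^T(x-x')\ge1/(4\nu^2)$, the drift terms contribute at least $2^{-\nu}/(8\nu^2)$ to the inner product on the right. The other contribution is nonnegative if $x'=0$. It is also nonnegative if $j(\nu')=j(\nu)$, because then $G_{\nu'}=G_\nu$. In the remaining cases, it is at least
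$$-|x'^TG_\nu x|-|x^TG_{\nu'}x'|.$$

If the two cells use different planes, these absolute values are at most $4f_\nu\nu'f_{\nu'}$ and $4f_{\nu'}\nu f_\nu$. Both are bounded by $4\nu f_\nu^2$.

If they use the same plane, each absolute value is at most $8f_\nu\rho_{\nu'}$. Here $j':=j(\nu')\ge j(\nu)+m$, so (4.4) gives
$$\log_2(1/\rho_{\nu'})\ge\sigma\mu^{j'-1}-\mu^{j'}/2=\mu^{j'-m}(1-\sigma+\delta)\ge(1-\sigma+\delta)\nu.$$
Thus, $f_\nu\rho_{\nu'}\le2^{-(1+\delta)\nu}$.

In both cases the loss is $o(2^{-\nu}\nu^{-2})$, uniformly in $\nu'$. Hence, (4.5) holds when $\nu_0$ is large.

Inequality (4.5) says that $I-F$ is nonexpansive. By Kirszbraun's theorem, $F$ extends to $\mathbb R^n$ with (4.5) preserved. The extension is monotone and $2$-Lipschitz.

Given a small $\varepsilon$, take the largest $\nu$ with $f_\nu/4>\varepsilon$. Then $2^\nu\ge c\varepsilon^{-1/\sigma}$. From the initial point of Lemma 6, every run completes at least $2^\nu/\nu^3\ge\varepsilon^{-\gamma}$ iterations. □

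**Remark 4.** The mapping does not depend on the method, and the proof uses only (4.2). The lower bound therefore survives the removal of the summability restriction in (2.1). It also applies to directions chosen with full knowledge of $F$.

The next two examples explain the restrictions in Theorem 2.

**Example 1** (the conclusion can fail at other tolerances). Let $n=3$ and $C=\mathbb R^3$. Use one plane and only the cells with indices $\nu_0,\nu_1,\dots$, where $\nu_0$ is large and $\nu_{i+1}=2^{\nu_i}$. Set $\omega_\nu=2^{-\nu/2}$ and $\rho_\nu=\nu^{-2}$. For $\nu'>\nu$, both $f_\nu^2$ and $f_\nu\rho_{\nu'}$ are $o(2^{-\nu}\nu^{-2})$. The proof of (4.5) and the extension therefore apply unchanged.

At the tolerances $\varepsilon=f_\nu/5$ with $\nu$ large, Lemma 6 gives at least $\varepsilon^{-2}/\ln^8(1/\varepsilon)$ iterations. Thus, no exponent below $2$ can be guaranteed for all small $\varepsilon$.

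**Example 2** (a boundary solution). We use a tangency of the kind familiar from alternating projections [19]. For $p\ge2$, set
$$C=\{x\in\mathbb R^2:x^{(2)}\ge|x^{(1)}|^p\},\qquad F(x)=(0,Lx^{(2)})^T,\qquad L=\frac{1-t}{2^{p+3}a_2}.$$
Then $C_*=\{0\}$. Take $x_0=(s,s^p)^T$ with $s>0$ small, and put $v=2^{-p-2}s^p$ and $\varepsilon=Lv$.

Suppose that $x_k^{(1)}\ge s/2$, and that all increments so far have nonpositive components and norm at most $v$. Then $4v\le x_k^{(2)}\le s^p$ and $\|z_k-y_k\|\le(1-t)v/2$. All three residuals are consequently at least $2Lv$. The point $w=y_k-\lambda_kg_k$ satisfies $w\le x_k$ componentwise, $w^{(1)}>0$ and $\|w-x_k\|\le v$.

Either $x_{k+1}=w$, or $x_{k+1}=(b,b^p)^T$ with
$$0<b\le w^{(1)},\qquad w^{(1)}-b\le pb^{p-1}v,$$
because $w-x_{k+1}$ is normal to the boundary and has norm at most $v$. In both cases, the new increment has nonpositive components and norm at most $v$. Moreover,
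$$|x_{k+1}^{(1)}-x_k^{(1)}|\le t|x_k^{(1)}-x_{k-1}^{(1)}|+ps^{p-1}v.$$
The first coordinate thus changes by $O(s^{2p-1})$ per iteration. Every run completes at least $cs^{2-2p}\ge c\varepsilon^{-2+2/p}$ iterations, for every small $\varepsilon$. Since $p$ is arbitrary, Theorem 2 fails without the condition $C_*\subset\operatorname{int}C$.

## 5. Applications to proximal and splitting iterations

The firmly nonexpansive mappings of $\mathbb R^n$ are exactly the resolvents of maximal monotone operators, and they include all Douglas–Rachford operators [17]. Theorem 1 therefore applies to the proximal point and Douglas–Rachford iterations with constant parameters whenever a solution exists. No continuity of the underlying operators is required. In particular, the example of Davis and Yin [10] has no counterpart in $\mathbb R^n$ when $\sigma<1/\gamma_n$.

The construction of Section 4 gives the converse.

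**Corollary 1.** *Let $n\ge3$ and $\sigma>1/\gamma_{n-1}$. There is a firmly nonexpansive mapping $J:\mathbb R^n\to\mathbb R^n$ with $J0=0$ such that*
$$\sup_{\|\xi\|\le1}\|J^{K+1}\xi-J^K\xi\|\ge K^{-\sigma}\quad\text{for all large }K.$$
*Thus, the exponent in Theorem 1 is sharp for odd $n\ge3$ and for $n=4,6$.*

*Proof.* Construct $F$ as in Theorem 3, with $f_\nu=2^{-\sigma_0\nu}$ and $1/\gamma_{n-1}<\sigma_0<\min\{1,\sigma\}$. By (4.5), $J=I-F/2$ is firmly nonexpansive. Its orbits satisfy (4.2) with $t=0$, $a_2=1$, $z_k=y_k=x_k$ and $\lambda_k=1/2$.

Given a large $K$, take the smallest $\nu\ge\nu_0$ with $2^\nu/\nu^3\ge K$. Lemma 6 gives
$$\|J^{K+1}x_0-J^Kx_0\|\ge f_\nu/8=K^{-\sigma_0-o(1)}\ge K^{-\sigma}.\qquad\square$$

## 6. Conclusions

We have bounded the largest power of $1/\varepsilon$ that one equation can impose on the IRHCGP method at all small tolerances, in the worst case over a ball of initial points. For locally Lipschitz monotone equations with interior solutions, the supremum of these powers is $\gamma_n$ for odd $n\ge3$ and for $n=4,6$. It equals $4/3$ in three to seven variables and approaches $2$ as the dimension grows. It is the same for every instance of Algorithm 1. A better exponent therefore requires a change in the framework itself, such as anchoring [14].

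Some questions remain open. For even $n\ge8$, we have only placed the exponent in $[\gamma_{n-1},\gamma_n]$, and for $n=2$ we have proved only the upper bound. In addition, the initial point in Theorem 3 depends on the tolerance. We have not determined the sharp exponent when the initial point is fixed as well.
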